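# Worst-Case Minimax Risk of Multiple Modeling in Missing Response and Related Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Calibration to a fixed number of working models estimates the mean of a missing response consistently as soon as one model is right. We study the cost of multiple modeling when the models are numerous or only approximately right. The data are $N$ i.i.d. observations from a dominated model, and the estimand is the average of any bounded function of a covariate-specific parameter. We show that the minimax risk, in the worst case over lists of $K\ge2$ working models, is within universal constants of a quantity defined by a single observation. This quantity is the largest change in the estimand produced by omitted covariates carrying $(\log K)/N$ nats of information, together with a perturbation of squared Hellinger size $1/N$. No differentiability or doubly robust structure is assumed, and the accuracy of the best model may be specified by arbitrary moment inequalities. The result extends to hierarchies of lists, and hence to nonparametric working models. The lower constant then depends on either the depth of the hierarchy or a likelihood ratio bound. We evaluate the formula for a bounded missing response with arbitrary approximation profiles under strong overlap, for the same problem with a correct model under weak overlap, and for Lipschitz estimands of discrete data. The estimator is obtained from a minimax theorem and is not claimed to be computationally efficient.

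## 1. Introduction

The mean of a response that is missing at random can be estimated from a model for the nonmissing probability or from a model for the outcome regression. Augmented inverse probability weighting (Robins, Rotnitzky and Zhao, 1994) needs only one of the two to be right. Han and Wang (2013) and Chan and Yam (2014) showed that calibration can protect against several working models at once. Chan and Yam also proved an oracle property: if the missingness model and one outcome model are correct, the superfluous outcome models have no first-order cost.

Those results keep the number of models fixed and require one of them to be exactly right. They do not say how far multiple modeling can be taken, and Li, Gu and Liu (2020) showed that mild misspecification can matter. Sharp tradeoffs between the size and the accuracy of working models were recently obtained for the partially linear model (Gu et al., 2026; Gu, 2026; Hu and Simchi-Levi, 2026). These analyses use the product form of the second-order bias in that problem.

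In this paper we determine the tradeoff for every estimand that averages a bounded function of a covariate-specific parameter. In the worst case over lists of working models, not knowing which of $K$ models is adequate costs as much as omitting a covariate that carries $(\log K)/N$ nats about an observation. The equivalence holds up to universal constants for all $N$ and all $K\ge2$, and it has a multiscale version. It replaces the construction of an estimator and of a least favorable prior by one calculation involving a single observation.

We carry out this calculation three times. First, for a bounded missing response under strong overlap, we obtain a closed formula for arbitrary approximation profiles of the two nuisance functions. Second, if one model is correct but the inverse nonmissing probability has only a bounded moment of order $\gamma\ge1$, the worst-case risk is of order $N^{-1/2}$ exactly when $\log K=O(N^{(\gamma-1)/(2\gamma)})$. A bounded efficient variance therefore does not make multiple modeling free. Third, for Lipschitz estimands of strictly positive discrete distributions, with convex working models on which the estimand is affine, the cost is the second modulus of smoothness at $\sqrt{(\log K)/N}$.

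Section 2 sets up the problem and Section 3 states the general theorem. Sections 4 and 5 contain the three evaluations. Section 6 relates them to earlier work, and Section 7 describes what remains open. The longer proofs are in the Appendix.

## 2. Libraries of Working Models

We observe $N$ independent copies of $O=(X,V)$. Given $X=x$, the variable $V$ has law $p_{s(x)}$, where $s(x)$ is an unknown *state* in a space $\mathcal S$. The kernel $s\mapsto p_s$ is known, and all $p_s$ are dominated by one $\sigma$-finite measure. A *population* consists of a law for $X$ and a function $s(\cdot)$. For a known bounded function $\theta$, the estimand is
$$\mu=E\,\theta(s(X)).$$
All spaces are standard Borel and all maps are measurable.

In the missing response problem with binary $Y$, we have $V=(R,RY)$ and $s=(\pi,m)$, where $\pi(x)=P(R=1\mid X=x)>0$ and $m(x)=E(Y\mid X=x)$. The variables $R$ and $Y$ are independent given $X$, and $\theta(s)=m$. Our results for this problem also hold for $Y\in[0,1]$, because replacing an observed $Y$ by a Bernoulli($Y$) variable changes neither $\pi$ nor $m$.

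A *working model of level $j$* is a known function $u_j$ from the covariate space to a prediction space $\mathcal U_j$. Fix integers $2\le K_1\le\dots\le K_r$. A *library* is a rooted tree with all leaves at depth $r$ and at most $K_j$ nodes at depth $j$. Each node at depth $j$ carries a working model of level $j$. When $r=1$, a library is a list of at most $K_1$ models. Deeper trees describe parametric or nonparametric models through successively finer nets.

The accuracy of the models is specified by a family $\mathcal D$ of real functions on $\mathcal U_1\times\dots\times\mathcal U_r\times\mathcal S$, each bounded below. A library *covers* a population if the models on some path from the root to a leaf satisfy
$$E\,d\bigl(u_1(X),\dots,u_r(X),s(X)\bigr)\le0\qquad\text{for all }d\in\mathcal D. \tag{2.1}$$
We assume that at least one joint law of predictions and state satisfies these inequalities.

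For example, $d=(m-u_1)^2-a^2$ says that some outcome model has $L_2$ error at most $a$. A prediction may include a flag saying whether it refers to $\pi$ or to $m$, which gives the union model of multiple robustness. A function such as $d=\pi^{-\gamma}-A$ imposes an overlap condition.

We study
$$\mathcal R_N(K_1,\dots,K_r)=\sup_{\text{libraries}}\ \inf_{\hat\mu}\ \sup_{\text{covered populations}}E|\hat\mu-\mu|. \tag{2.2}$$
The outer supremum also runs over covariate spaces and over $\sigma$-finite measures $\nu$ on them, and the law of $X$ is required to be dominated by $\nu$. The estimator may use the library and $\mathcal D$. Thus (2.2) is the best guarantee available from the number and the accuracy of the working models alone. We call it the *worst-case risk*.

## 3. The Information Modulus

Write $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$, and let $I$ denote mutual information in nats. We use the standard inequalities $\mathrm{TV}\le H$, $H^2\le\mathrm{KL}\le\chi^2$ and $2\,\mathrm{TV}^2\le\mathrm{KL}$.

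A *scenario* is a joint law of $(Z,U_1,\dots,U_r,S,V)$ with two properties:

- $V$ has conditional law $p_S$ given all the other variables.
- $E\,d(U_1,\dots,U_r,S)\le0$ for all $d\in\mathcal D$.

The variable $Z$ takes values in an arbitrary space and plays the role of an observed covariate. The predictions $U_j$ play the role of omitted covariates.

For $\eta\ge0$ and $\kappa=(\kappa_1,\dots,\kappa_r)$, the *information modulus* $\Omega(\eta,\kappa)$ is the supremum of
$$|E_1\theta(S)-E_0\theta(S)|$$
over pairs of scenarios $P_0,P_1$, with a common space for $Z$, such that
$$H^2\bigl(P_0^{Z,V},P_1^{Z,V}\bigr)\le\eta,\qquad I_{P_i}(U_1,\dots,U_j;V\mid Z)\le\kappa_j \tag{3.1}$$
for $i=0,1$ and $j=1,\dots,r$. No constraint is placed on the information in $S$. The modulus is nondecreasing in each argument.

**Lemma 1 (Scaling).** *For $0<\lambda\le1$, $\ \Omega(\lambda\eta,\lambda\kappa)\ge\lambda\,\Omega(\eta,\kappa)$.*

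*Proof.* Modify each scenario of a feasible pair as follows. With probability $\lambda$, draw from $P_i$. Otherwise draw from $P_0$ and replace $Z$ by $(U_1,\dots,U_r)$. Record in $Z$ which case occurred. The second case is common to both scenarios and contributes no conditional information. Hence the squared Hellinger distance, the informations and the difference of means are all multiplied by $\lambda$. Mixing preserves the moment inequalities. ∎

**Theorem 2 (Risk of multiple modeling).** *Let*
$$\Omega_N=\Omega\Bigl(\frac1N,\Bigl(\frac{\log K_1}{N},\dots,\frac{\log K_r}{N}\Bigr)\Bigr).$$
*Let $B$ be a constant with $p_s\le Bp_{s'}$ for all $s,s'$, or $B=\infty$ if there is none. There are universal constants $c,C>0$ such that, in the setting of Section 2 and for all $N\ge1$,*
$$\frac{c}{\min(r^2,B)}\,\Omega_N\ \le\ \mathcal R_N(K_1,\dots,K_r)\ \le\ C\,\Omega_N .$$

For a single list, both constants are universal. When likelihood ratios are bounded, the constants do not depend on the number of scales, so even logarithmic factors in the risk are determined. The estimand need not be continuous, and it need not be identified.

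The two bounds have simple explanations. A sample can reveal at most $\log K_j$ nats about the correct node at depth $j$. A typical observation, given its predecessors, therefore reveals at most $(\log K_j)/N$, and its predictive distribution is a scenario. Conversely, a covariate carrying a small multiple of $(\log K)/N$ nats can be hidden among $K$ irrelevant copies of itself. The least favorable library is thus a variable selection problem in which each working model uses a different covariate.

**Corollary 3 (Enlarging a list).** *Let $r=1$. With a universal constant $C$,*
$$\mathcal R_N(K^2)\le C\,\mathcal R_N(K),\qquad \mathcal R_N(K)\le C\,\mathcal R_{\lfloor N/\log_2K\rfloor}(2),$$
*where the second inequality requires $K\le2^N$. In particular, if $\mathcal R_N(2)\to0$, then $\mathcal R_N(K_N)\to0$ whenever $\log K_N=o(N)$.*

This follows from Theorem 2, Lemma 1 and the monotonicity of $\Omega$.

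## 4. Multiple Robustness Under Misspecification

Consider the missing response problem with $\pi\ge\varepsilon$, where $0<\varepsilon\le1/4$. Put $\tau_j=2^j/\sqrt N$, and let $r$ be the smallest positive integer with $\tau_r\ge1$. Let $(a_j)$ and $(b_j)$ be nonincreasing sequences with $0\le a_j\le b_j\le1$.

For each $j=1,\dots,r$, the analyst has a list of at most $\exp(4^j)$ pairs of $[0,1]$-valued functions. Assume that list $j$ contains a pair $(\pi_j,m_j)$ such that, in the $L_2$ norm of the law of $X$,
$$\min\bigl(\|\pi-\pi_j\|,\|m-m_j\|\bigr)\le a_j,\qquad \max\bigl(\|\pi-\pi_j\|,\|m-m_j\|\bigr)\le b_j. \tag{4.1}$$
The analyst is not told which pair this is, or which of its two components is the more accurate. The choice $b_j\equiv1$ leaves one nuisance function unrestricted, as in multiple robustness.

**Theorem 4 (Approximation profiles).** *Let $j_*$ be the first $j\ge1$ with $b_j\le\tau_j$. Under (4.1) and $\pi\ge\varepsilon$, the minimax risk in the worst case over lists is of order*
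$$N^{-1/2}+\sum_{j=1}^{j_*}(\tau_j\wedge a_j)(\tau_j\wedge b_j), \tag{4.2}$$
*with constants depending only on $\varepsilon$. The lower bound persists if it is known that the bounds $a_j$ always apply to $\pi$, or always apply to $m$.*

Suppose, for instance, that there are $K$ parametric working models of either kind and that one is correct. If they are uniformly Lipschitz in a bounded $p$-dimensional parameter, nets of mesh $1/N$ give risk $O\{N^{-1/2}+(\log K+p\log N)/N\}$. For nonparametric models we obtain the following rates.

**Corollary 5 (Polynomial profiles).** *Suppose $a_j=4^{-j\alpha}$ and $b_j=4^{-j\beta}$ for fixed $\alpha\ge\beta\ge0$, so that $K$ candidates give errors of order $(\log K)^{-\alpha}$ and $(\log K)^{-\beta}$. As $N\to\infty$, the risk in Theorem 4 is of order*
$$\begin{cases}N^{-1/2}, & \alpha>1/2\ \text{ or }\ \alpha=\beta=1/2,\\ N^{-1/2}\log N, & \alpha=1/2>\beta,\\ N^{-(\alpha+\beta)/(1+2\beta)}, & \alpha<1/2.\end{cases}$$

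*Proof.* We have $4^{j_*}\asymp N^{1/(1+2\beta)}$. The terms of (4.2) equal $4^j/N$ while $4^j<N^{1/(1+2\alpha)}$. The remaining terms are of order $N^{-1/2}4^{j(1/2-\alpha)}$. Summing over the two ranges gives the result. ∎

In particular, when $\alpha<1/2$, no estimator has root-$N$ worst-case risk, even if both nuisance functions have exponent $\alpha$.

## 5. Weak Overlap and Nonsmooth Estimands

We next take a single list containing an exactly correct model and remove the lower bound on $\pi$.

**Theorem 6 (Weak overlap).** *Let $\gamma\ge1$, $A\ge2\cdot4^\gamma$ and $2\le K\le e^N$. In the missing response problem, suppose that $E\,\pi(X)^{-\gamma}\le A$. Suppose also that one of $K$ given functions, each designated as a model for $\pi$ or for $m$, is correct. The worst-case risk is of order*
$$N^{-1/2}+\Bigl(\frac{\log K}{N}\Bigr)^{\gamma/(\gamma+1)},$$
*with constants depending only on $\gamma$ and $A$. The lower bound persists if all models are of either one kind.*

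When $\gamma=1$, the efficient variance is bounded, and knowledge of the correct model gives error $O(N^{-1/2})$. Without that knowledge the worst-case error is of order $\sqrt{(\log K)/N}$. Only a bounded number of models can then be used without affecting the rate.

Nonsmoothness has a similar effect. Let $V$ take finitely many values, let $\mathcal S$ be a compact convex set of strictly positive probability vectors, and let $p_s=s$. Define
$$\omega_2(\theta,h)=\sup\bigl\{|\theta(s+v)-2\theta(s)+\theta(s-v)|:\ s\pm v\in\mathcal S,\ |v|\le h\bigr\}.$$
Let $\mathcal U_1$ be a Borel family of compact convex subsets of $\mathcal S$ that covers $\mathcal S$, and suppose that $\theta$ is affine on each member. A working model $u$ is correct if $s(X)\in u(X)$ almost surely.

**Theorem 7 (Nonsmooth estimands).** *In this setting, let $\theta$ be Lipschitz and nonconstant. If one of $K$ working models is correct and $2\le K\le e^N$, the worst-case risk is of order*
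$$N^{-1/2}+\omega_2\Bigl(\theta,\sqrt{(\log K)/N}\Bigr),$$
*with constants depending only on $\mathcal S$ and $\theta$.*

For example, take a binary missing response with $\pi,m\in[1/4,3/4]$ and $K$ outcome models. The estimand $E|m(X)-1/2|^\rho$, $1\le\rho\le2$, has worst-case risk of order $N^{-1/2}+\{(\log K)/N\}^{\rho/2}$. The value $E\max\{m(X),1/2\}$ of the best threshold decision has worst-case risk of order $\sqrt{(\log K)/N}$.

## 6. Special Cases and Relationship to Existing Results

For an affine functional on one convex model, Donoho and Liu (1991) related the minimax rate to the Hellinger modulus. Polyanskiy and Wu (2019) gave a version with universal constants that covers mixture models. The first constraint in (3.1) comes from this theory. Cai and Low (2004) and Juditsky and Nemirovski (2020) treated finite unions of convex sets. The latter give computable estimators for a specified union of $K$ sets, optimal up to a factor of order $\log K$ in sample size. Theorem 2 concerns the worst library rather than a specified one, but it identifies the dependence on $K$ without that loss.

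Balakrishnan, Kennedy and Wasserman (2023) and Jin and Syrgkanis (2024) showed that the product of two nuisance errors cannot be improved when only pilot estimates are available. In the partially linear model, Gu (2026) obtained the sharp rate $N^{-1/2}+ab+\delta^2$ for one learner with approximation errors $a,b$ and stochastic error $\delta$. That paper builds on Gu et al. (2026) and extends the upper bounds to other linear functionals. Hu and Simchi-Levi (2026) determined the sharp risk in the partially linear model with two learners.

If our profiles drop from $(1,1)$ to $(a,b)$ at $4^j\asymp\log K\le N$, then (4.2) has order $N^{-1/2}+ab+(\log K)/N$, which is the form of Gu's rate. Gu measures complexity by a local Rademacher radius, whereas we use list sizes at all scales, so neither formulation contains the other. The threshold $1/2$ in Corollary 5 agrees with the one found for approximately sparse models by Bradic et al. (2019).

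The proof of Theorem 2 uses several known ideas. Conversion of tests into an estimator by interval search is due to Donoho and Liu (1991). The chain rule for predictive distributions is used as in Yang and Barron (1999). Hiding a variable among independent copies is soft covering (Wyner, 1975), and the tree version is a superposition code (see Cuff, 2013). Hiding the state in a rapidly varying function of the covariates follows Robins and Ritov (1997). Our contribution is the modulus (3.1) and the proof that it bounds the risk from both sides.

## 7. Related Extensions

The outer supremum in (2.2) matters. The upper bound holds for every library, but a library with additional linear structure can be easier, as higher-order influence functions show for Hölder classes (Robins et al., 2008). We do not characterize the risk of each individual library.

Our estimator uses the accuracy conditions $\mathcal D$ and is built from tests whose existence follows from a minimax theorem. Efficient computation and adaptation to unknown accuracy are not addressed. The results concern orders of magnitude, so they do not give efficient variances or a common set of weights for several estimands. We also do not know whether the factor $\min(r^2,B)$ can be removed.

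## Appendix: Proof of the Main Results

### A.1. Upper bound in Theorem 2

We use the following theorem (Kraft, 1955; Le Cam, 1986, Chapter 16). For two families of laws dominated by a $\sigma$-finite measure, the infimum over randomized tests of the sum of the two maximal error probabilities equals one minus the total variation distance between their convex hulls.

Fix a library and $\nu$. All populations below are covered.

*Step 1: tests.* Let $1\le n\le N$, $g\in\mathbb R$ and $h>8N\Omega_N/n$. We show that $\mu\le g$ can be tested against $\mu\ge g+h$ from $n$ observations, with both error probabilities at most $1/3$. This is trivial if a hypothesis is empty.

Otherwise, take finitely supported priors on the two hypotheses, and let $\bar P_0,\bar P_1$ be the resulting laws of $(O_1,\dots,O_n)$. By the cited theorem, it suffices to show that $\mathrm{TV}(\bar P_0,\bar P_1)>3/4$. Suppose not.

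To each population in either support, assign a path satisfying (2.1), with nodes $k_1,\dots,k_r$. Let $f_{i,t}$ be the density of $D_t=(O_1,\dots,O_{t-1})$ under $\bar P_i$. Let $w_t$ be the probability density proportional to $f_{0,t}\wedge f_{1,t}$. Marginalization does not increase total variation, so the normalizing constant is at least $1/4$. Hence
$$w_t\le4\,(f_{0,t}\wedge f_{1,t}). \tag{A.1}$$

Define scenario $i$ as follows. Draw $t$ uniformly from $\{1,\dots,n\}$, and draw $D$ from $w_t$. Draw a population from the posterior of prior $i$ given $D_t=D$, and draw $(X,V)$ from that population. Set $Z=(t,D,X)$ and $S=s(X)$, and let $U_j$ be the prediction of node $k_j$ at $X$.

Each population satisfies (2.1), so these are scenarios. Each $E_i\theta(S)$ is an average of values of $\mu$ from hypothesis $i$, so $E_1\theta(S)-E_0\theta(S)\ge h$.

A node determines its ancestors, so $(U_1,\dots,U_j)$ is a function of $(k_j,X)$. By data processing, (A.1) and the chain rule,
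$$I(U_1,\dots,U_j;V\mid Z)\le I(k_j;X,V\mid t,D)\le\frac4n\sum_{t=1}^nI(k_j;O_t\mid D_t)\le\frac{4\log K_j}{n}.$$
The informations in the sum are computed under prior $i$.

Let $Q_{i,t}$ be the conditional law of $O_t$ given $D_t$ under $\bar P_i$, and put $A_t=\int\sqrt{f_{0,t}f_{1,t}}$. By (A.1),
$$A_t-A_{t+1}=\frac12\int\sqrt{f_{0,t}f_{1,t}}\;H^2(Q_{0,t},Q_{1,t})\ge\frac18\int w_t\,H^2(Q_{0,t},Q_{1,t}).$$
The left sides sum to at most one. Since $(t,D)$ has the same law in both scenarios, their laws of $(Z,V)$ have squared Hellinger distance at most $8/n$. Lemma 1 now gives $h\le8N\Omega_N/n$, a contradiction.

*Step 2: the estimator.* Any two populations give scenarios with $Z=X$ and zero conditional information. The possible values of $\mu$ therefore lie in an interval of length $L\le\Omega(2,0)\le2N\Omega_N$. We may assume that $\Omega_N>0$ and, after a translation, that this interval is $[0,L]$.

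Put $h_l=17\cdot2^l\Omega_N$, and let $l_0\ge0$ be the smallest integer with $4h_{l_0}\ge L$. Then $2^{l_0}\le N$. For $0\le l\le l_0$, form $2^l$ disjoint blocks of size $\lfloor N/2^l\rfloor\ge N/2^{l+1}$. Apply Step 1 to each block and take a majority vote. By Hoeffding's inequality, this tests $\mu\le g$ against $\mu\ge g+h_l$ with error probabilities at most $\exp(-2^l/18)$.

Start from $[0,4h_{l_0}]$ and perform steps $l=l_0,\dots,0$. At step $l$, write $h=h_l$. The current interval is $[a,a+4h]$ with $a\in h\mathbb Z$, and it is halved as follows:

- If the test at $g=a+h$ accepts $\mu\le g$, keep $[a,a+2h]$.
- Otherwise, if the test at $g=a+2h$ accepts, keep $[a+h,a+3h]$.
- Otherwise, keep $[a+2h,a+4h]$.

Let $\hat\mu$ be the midpoint of the final interval.

The true value can leave the interval only if a test errs. While it is still inside, both values of $g$ belong to the nonrandom set $h\mathbb Z\cap[\mu-3h,\mu+2h]$, which has at most six points. If it first leaves at step $l$, the final error is at most $4h_l$. Thus
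$$E|\hat\mu-\mu|\le h_0+24\sum_{l\ge0}h_l\,e^{-2^l/18}\le C\,\Omega_N .$$
Averaging over the auxiliary randomization does not increase the risk. ∎

### A.2. Lower bound in Theorem 2

Put $\lambda=2^{-18}/\min(r^2,B)$. Take scenarios $P_0,P_1$ satisfying (3.1) with $\eta=\lambda/N$ and $\kappa_j=\lambda(\log K_j)/N$. Let $\mu_i=E_i\theta(S)$. By Lemma 1, it suffices to construct a library whose minimax risk is at least $|\mu_1-\mu_0|/4$.

*Step 1: the library.* Let $M_j$ be the largest power of two not exceeding $K_j/2$, and let $M_0=1$. Then
$$K_j\le4M_j\le(1+M_j)^2.$$
Take two trees, numbered 0 and 1, in which each node at depth $j-1$ has $M_j/M_{j-1}$ children. Identify their roots.

Under hypothesis $i$, generate $X$ as follows. Draw $Z$ from its law under $P_i$. Then attach a random prediction to each nonroot node of both trees. A node at depth $j$ of tree $i'$ draws its prediction independently from the $P_{i'}$-conditional law of $U_j$ given $Z$ and the predictions of its ancestors. We fix versions of these conditional laws that are defined everywhere. Finally, draw independent variables $W$, uniform on $[0,1)$, and $J$, uniform on $\{1,\dots,16N^2\}$.

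The covariate $X$ consists of $Z$, all the predictions, $W$ and $J$. The working model at a node returns that node's coordinate of $X$. Let $\nu$ be the sum of the two laws of $X$.

Choose a measurable $G_i$ such that $G_i(z,u,W)$ has the $P_i$-conditional law of $S$ given $Z=z$ and $(U_1,\dots,U_r)=u$. For a leaf $\ell$ of tree $i$, let $U^\ell$ denote the predictions on its path. For $\xi\in[0,1)^{16N^2}$, define a population by
$$s(X)=G_i\bigl(Z,U^\ell,(W+\xi_J)\bmod1\bigr).$$
For every $\ell$ and $\xi$, the law of $(Z,U^\ell,s(X))$ is exactly that of scenario $i$. This population is therefore covered, and its estimand is $\mu_i$.

Give $\ell$ and $\xi$ independent uniform priors. The sampled values of $J$ are distinct with probability at least $15/16$. On that event, the variables $(W_t+\xi_{J_t})\bmod1$ are independent and uniform given the covariates and $\ell$.

The marginal law of the data is consequently within total variation $1/16$ of the following law $F_i$. Choose $\ell$ uniformly, and generate independent observations with $V$ drawn from $P_i(\,\cdot\mid Z,U^\ell)$.

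Let $F_i^\circ$ be the law of the data when $V$ is instead drawn from $P_i(\,\cdot\mid Z)$. The remaining coordinates of $X$ are generated from $Z$ by the same kernel under both hypotheses. Hence
$$H^2(F_0^\circ,F_1^\circ)\le N\eta=\lambda. \tag{A.2}$$

*Step 2: soft covering.* Fix $i$, and write $I_j=I_{P_i}(U_1,\dots,U_j;V\mid Z)$. Let $L_j$ be the density of the law of $(Z,U_1,\dots,U_j,V)$ with respect to the law in which $V$ is drawn given $Z$ alone. It exists because $I_j<\infty$. Also $L_0=1$, and
$$\Lambda=\frac{dF_i}{dF_i^\circ}=\frac1{M_r}\sum_{\ell'}\prod_{t=1}^NL_r(Z_t,U_t^{\ell'},V_t).$$

Under $F_i$, condition on the chosen leaf $\ell$ and on $(Z_t,U_t^\ell,V_t)_{t\le N}$. Put
$$T_j=\sum_{t=1}^N\log L_j(Z_t,U^\ell_{t,1},\dots,U^\ell_{t,j},V_t).$$
Suppose the path of $\ell'$ agrees with that of $\ell$ exactly to depth $j$. Integrating out its later predictions shows that the product indexed by $\ell'$ has conditional mean $e^{T_j}$. The fraction of such leaves is $v_j=M_j^{-1}-M_{j+1}^{-1}$, where $M_{r+1}^{-1}=0$. Jensen's inequality gives
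$$1-\tfrac12H^2(F_i,F_i^\circ)=E_{F_i}\Lambda^{-1/2}\ge E\Bigl(\sum_{j=0}^rv_je^{T_j}\Bigr)^{-1/2}. \tag{A.3}$$
We bound the right side in two ways.

For the first bound, use $1-y^{-1/2}\le\min\{1,(y-1)_+\}$. By convexity of the exponential,
$$\min\{1,(e^x-1)/M\}\le x/\log(1+M)\qquad(x\ge0).$$
Since $\sum_jv_j=1$, $v_j\le1/M_j$ and $T_0=0$, it follows that
$$\tfrac12H^2(F_i,F_i^\circ)\le\sum_{j=1}^r\frac{E(T_j)_+}{\log(1+M_j)} .$$
We have $ET_j=NI_j$. The variable $T_j$ is a log likelihood ratio, so Pinsker's inequality gives
$$E(T_j)_-\le E(e^{-T_j}-1)_+\le\sqrt{NI_j/2}.$$
Because $NI_j\le2\lambda\log(1+M_j)$, each term of the sum is at most $2\lambda+\sqrt{\lambda/\log2}\le4\sqrt\lambda$. Therefore
$$\tfrac12H^2(F_i,F_i^\circ)\le4r\sqrt\lambda. \tag{A.4}$$

For the second bound, suppose $B\le r^2$. Any two mixtures of the $p_s$ have likelihood ratio at most $B$, so $L_j\le B$. On $[0,B]$ we have $(x-1)^2\le4B(\sqrt x-1)^2$. The $\chi^2$ divergence associated with $L_j$ is thus at most $4BI_j$. With $\zeta=4B\lambda$,
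$$Ee^{T_j}\le(1+4BI_j)^N\le(4M_j)^\zeta,\qquad \sum_{j=0}^rv_j(4M_j)^\zeta\le\int_0^1(4/x)^\zeta\,dx=\frac{4^\zeta}{1-\zeta}.$$
Another application of Jensen's inequality in (A.3) yields
$$\tfrac12H^2(F_i,F_i^\circ)\le1-2^{-\zeta}\sqrt{1-\zeta}\le8B\lambda. \tag{A.5}$$

*Step 3: conclusion.* By (A.4) or (A.5), $H(F_i,F_i^\circ)\le1/8$. By (A.2), $H(F_0^\circ,F_1^\circ)\le1/8$. The two marginal laws of the data are therefore within total variation $3/8+2/16=1/2$. Every estimator has average risk at least
$$\tfrac12|\mu_1-\mu_0|(1-\mathrm{TV})\ge|\mu_1-\mu_0|/4.\qquad∎$$

### A.3. A lemma for the missing response problem

In a scenario, write $S=(\pi,m)$. For a sub-$\sigma$-field $\mathcal F$ of $\sigma(Z,U_1,\dots,U_r,S)$, put
$$\pi_{\mathcal F}=E(\pi\mid\mathcal F),\qquad m_{\mathcal F}=E(\pi m\mid\mathcal F)/\pi_{\mathcal F}.$$
The law of $V$ given $\mathcal F$ is $p_{(\pi_{\mathcal F},m_{\mathcal F})}$. Let $\mathcal F_j=\sigma(Z,U_1,\dots,U_j)$, with $\mathcal F_0=\sigma(Z)$.

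For $\mathcal F\subset\mathcal G$, write $\Delta\pi=\pi_{\mathcal G}-\pi_{\mathcal F}$ and $\Delta m=m_{\mathcal G}-m_{\mathcal F}$. Let $h$ be the Hellinger distance between the two conditional laws of $V$.

**Lemma 8.**

(a) $E(\Delta m\mid\mathcal F)=-E(\Delta\pi\,\Delta m\mid\mathcal F)/\pi_{\mathcal F}$.

(b) *With $\bar\pi=\pi_{\mathcal F}\vee\pi_{\mathcal G}$, we have $|\Delta\pi|\le2h\sqrt{\bar\pi}$ and $|\Delta m|\le2h/\sqrt{\bar\pi}$.*

(c) *If two scenarios satisfy $H^2(P_0^{Z,V},P_1^{Z,V})\le\eta$, then*
$$|E_1m_{\mathcal F_0}-E_0m_{\mathcal F_0}|\le\sqrt\eta\,\bigl\{1+2(E_1\pi^{-1})^{1/2}\bigr\}.$$

*Proof.* Part (a) follows from $E(\pi_{\mathcal G}\Delta m\mid\mathcal F)=0$.

For (b), associate with $(\pi,m)$ the vector $v=\sqrt\pi\,(\sqrt m,\sqrt{1-m})$. The two vectors in question satisfy $|v-v'|\le h$. Comparing their lengths gives the first bound. The second follows from
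$$|m-m'|\le\Bigl|\frac v{|v|}-\frac{v'}{|v'|}\Bigr|\le\frac{2|v-v'|}{|v|\vee|v'|}. \tag{A.6}$$

For (c), let $f_i$ be the density of $Z$ in scenario $i$ with respect to a common measure. Let $\pi^i(z),m^i(z)$ be versions of $\pi_{\mathcal F_0},m_{\mathcal F_0}$ in that scenario, and put $v_i=\sqrt{f_i\pi^i}\,(\sqrt{m^i},\sqrt{1-m^i})$. Then $\int|v_1-v_0|^2\le\eta$. The difference to be bounded is at most
$$\mathrm{TV}(P_0^Z,P_1^Z)+\int f_1|m^1-m^0|\le\sqrt\eta+2\int|v_1-v_0|\sqrt{f_1/\pi^1}.$$
Here we used (A.6); where a vector vanishes, the bound on the integrand is immediate. The Cauchy–Schwarz and Jensen inequalities complete the proof. ∎

### A.4. Proof of Theorem 4

Constants in this proof depend only on $\varepsilon$.

*Upper bound.* Give each pair two copies, flagged $\pi$ and $m$. Form the tree of all sequences of flagged pairs from lists $1,\dots,r$. Its level sizes satisfy
$$\log K_j\le\sum_{l\le j}(4^l+\log2)\le2N\tau_j^2.$$
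Let $\mathcal D$ require that, at level $j$, both mean squared errors be at most $b_j^2$ and the flagged one be at most $a_j^2$. Every population satisfying (4.1) is covered. By Theorem 2 and Lemma 8(c), it suffices to bound $|Em-Em_{\mathcal F_0}|$ by (4.2), up to a constant, in every scenario with informations at most $2\tau_j^2$.

Take $\mathcal F=\mathcal F_j$ with $j\ge1$, any $\mathcal G\supset\mathcal F_j$, and an event $\mathcal A\in\mathcal F_j$. Conditional expectation is an orthogonal projection, and $m_{\mathcal F}$ is the conditional expectation of $m$ under the law weighted by $\pi$. Hence
$$E\{1_{\mathcal A}(\Delta\pi)^2\}\le E\{1_{\mathcal A}(\pi-\pi_j)^2\},\qquad E\{1_{\mathcal A}(\Delta m)^2\}\le\varepsilon^{-1}E\{1_{\mathcal A}(m-m_j)^2\}. \tag{A.7}$$
Split according to the flag at level $j$, which is $\mathcal F_j$-measurable. The Cauchy–Schwarz inequality gives
$$E|\Delta\pi\,\Delta m|\lesssim a_j\bigl(\|\Delta\pi\|+\|\Delta m\|\bigr). \tag{A.8}$$

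For $0\le j<j_*$, take $\mathcal F=\mathcal F_j$ and $\mathcal G=\mathcal F_{j+1}$. Then
$$Eh^2\le I(U_{j+1};V\mid Z,U_1,\dots,U_j)\le2\tau_{j+1}^2.$$
By Lemma 8(b), $\|\Delta\pi\|+\|\Delta m\|\lesssim\tau_{j+1}$. Lemma 8(a) gives $|E\Delta m|\lesssim1/N$ for $j=0$. Together with (A.8), it gives $|E\Delta m|\lesssim\tau_j(\tau_j\wedge a_j)$ for $1\le j<j_*$.

Finally, pass in one step from $\mathcal F_{j_*}$ to the full $\sigma$-field. By (A.7), both norms are $O(b_{j_*})$. By (A.8) and Lemma 8(a), $|E\Delta m|\lesssim a_{j_*}b_{j_*}$. Adding the steps gives (4.2).

*Lower bound.* Apply Theorem 2 with $\mathcal S=[1/4,3/4]^2$, $B=16$ and $K_j=\lfloor\exp(4^j)\rfloor$. Impose error bounds $a_j$ for $\pi$ and $b_j$ for $m$. The nodes at depth $j$ then form an admissible list $j$.

Two constant states, with $\pi=1/2$ and values of $m$ differing by a small multiple of $N^{-1/2}$, show that $\Omega_N\gtrsim N^{-1/2}$.

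For $j<j_*$, define $\delta_j\ge0$ by $a_j=\sum_{l=j}^{j_*-1}\delta_l$. Put
$$x_j=\frac{\tau_j\wedge\delta_j}{16},\quad y_j=\frac{\tau_j}{16}\quad(j<j_*),\qquad x_{j_*}=\frac{a_{j_*}}{16},\quad y_{j_*}=\frac{b_{j_*}}{16}.$$
We have $\tau_l<b_l$ for $l<j_*$. Consequently, for $j\le j_*$,
$$\sum_{l=j}^{j_*}x_l\le a_j/8,\qquad\sum_{l=j}^{j_*}y_l\le3b_j/16. \tag{A.9}$$
Also $\tau_j\wedge a_j\le\sum_{l=j}^{j_*-1}(\tau_l\wedge\delta_l)$ for $j<j_*$, and $\sum_{j\le l}\tau_j\le2\tau_l$. Therefore
$$g:=\sum_{j\le j_*}x_jy_j\ \ge\ \frac1{512}\sum_{j\le j_*}(\tau_j\wedge a_j)(\tau_j\wedge b_j).$$

Let $\sigma_1,\dots,\sigma_{j_*}$ be independent uniform signs, and let $Z$ be constant. Define two scenarios by
$$\pi=\frac12+\sum_lx_l\sigma_l,\qquad m=\frac12\pm\Bigl(\sum_ly_l\sigma_l-2g\Bigr).$$
The prediction at level $j$ is obtained by deleting the terms with $l\ge j$ from the two sums. By (A.9), the states lie in $\mathcal S$ and the error bounds hold.

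Both scenarios have $E\pi=1/2$ and $E(\pi m)=1/4$, so they give the same law of $V$. Their means of $m$ differ by $4g$.

The first $j$ predictions depend only on the signs $\sigma_l$ with $l<j$. Changing these signs changes each of the three probabilities of $V$ by at most $C\sum_{l<j}(x_l+y_l)\le C\tau_j$. Each probability is at least $1/16$. The inequality $\mathrm{KL}\le\chi^2$ gives $I(U_1,\dots,U_j;V)\lesssim\tau_j^2$. Since $\log K_j\asymp N\tau_j^2$, Lemma 1 yields $\Omega_N\gtrsim g$.

Interchanging $x$ and $y$ treats the case in which $a_j$ applies to $m$. ∎

### A.5. Proof of Theorem 6

Put $\kappa=(\log K)/N$ and $t=\kappa^{1/(\gamma+1)}\le1$. We apply Theorem 2 with $r=1$.

In a feasible scenario, the flagged prediction determines either $\pi$ or $m$. Lemma 8(a) therefore gives $Em=Em_{\mathcal F_1}$.

For the step from $\mathcal F_0$ to $\mathcal F_1$, Lemma 8(b) gives $E|\Delta\pi\,\Delta m|\le4Eh^2\le4\kappa$. Use Lemma 8(a) on $\{\pi_{\mathcal F_0}\ge t\}$, and use $|\Delta m|\le1$ on its complement. By Markov's and Jensen's inequalities,
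$$|Em-Em_{\mathcal F_0}|\le4\kappa/t+At^\gamma=(4+A)\,\kappa^{\gamma/(\gamma+1)}.$$
Since $E\pi^{-1}\le A^{1/\gamma}$, Lemma 8(c) completes the upper bound.

For the lower bound, let $P(Z=1)=t^\gamma=1-P(Z=0)$. On $Z=0$, set $\pi=m=1/2$. On $Z=1$, take a uniform sign $\sigma$ and set
$$\pi=\frac{t(2+\sigma)}4,\qquad m=\frac12\pm\frac{2\sigma-1}8.$$
Let the prediction be $\pi$, or let it be $m$. In both scenarios, $E\pi^{-\gamma}\le2^\gamma+4^\gamma\le A$.

Given $Z=1$, both scenarios give $V$ the probabilities $(1-t/2,\,t/4,\,t/4)$. Conditioning further on $\sigma$ changes each probability by at most $t$. Hence $I(U_1;V\mid Z)\lesssim t^{\gamma+1}=\kappa$. The means of $m$ differ by $t^\gamma/4$, so Lemma 1 gives $\Omega_N\gtrsim t^\gamma$. Constant states give $\Omega_N\gtrsim N^{-1/2}$, as in A.4. ∎

### A.6. Proof of Theorem 7

Put $h=\sqrt{(\log K)/N}\le1$. We use the equivalence of the $K$-functional and the modulus of smoothness on Lipschitz domains (Johnen and Scherer, 1977). Applied to $\mathcal S$ within its affine hull, it gives a function $\phi$ with Lipschitz gradient such that
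$$\|\theta-\phi\|_\infty+h^2\,\mathrm{Lip}(\nabla\phi)\le C_{\mathcal S}\,\omega_2(\theta,h).$$

In a feasible scenario, let $q_1=E(S\mid Z,U_1)$ and $q_0=E(S\mid Z)$. Since $S\in U_1$ and $\theta$ is affine on $U_1$, we have $E\theta(S)=E\theta(q_1)$. Pinsker's inequality gives $E|q_1-q_0|^2\le2h^2$. The linear term in the expansion of $\phi(q_1)$ about $q_0$ has mean zero. Hence
$$|E\theta(S)-E\theta(q_0)|\le2\|\theta-\phi\|_\infty+h^2\,\mathrm{Lip}(\nabla\phi)\lesssim\omega_2(\theta,h).$$

For a feasible pair of scenarios, let $f_i$ be the density of $Z$ and let $q^i(z)=E_i(S\mid Z=z)$. Then
$$\int f_1|q^1-q^0|_1\le\int|f_1q^1-f_0q^0|_1+\int|f_1-f_0|\le4N^{-1/2}.$$
Since $\theta$ is bounded and Lipschitz, the two values of $E\theta(q_0)$ differ by $O(N^{-1/2})$. This proves the upper bound on $\Omega_N$.

For the lower bound, take $Z$ constant. Compare the constant state $s$ with the state $s+\sigma v$, where $\sigma$ is a uniform sign, $|v|\le h$ and $s\pm v\in\mathcal S$. Assign to each state a member of $\mathcal U_1$ containing it. The laws of $V$ agree, and strict positivity gives information $O(h^2)$. The means differ by half the second difference of $\theta$. By Lemma 1, $\Omega_N\gtrsim\omega_2(\theta,h)$.

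Finally, let $Z$ select between two states with different values of $\theta$. Changing the selection probability from $1/2$ by a small multiple of $N^{-1/2}$ gives $\Omega_N\gtrsim N^{-1/2}$. Theorem 2 completes the proof. ∎
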